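\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Measure for measure: Identifying distributions via paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imagine that all we can learn about a data point $x$ is which of two other data points lies nearer to it. Triplet kernels, boosted comparison stumps, and short preference surveys all combine a bounded number of such answers at a time. We study how many are needed to identify a distribution. This number is the smallest power of the triplet kernel that is characteristic, and ensembles of comparison trees of this depth are universal approximators. For data with a density on a compact $k$-dimensional manifold in $\R^n$, we prove that $n-k+1$ comparisons always suffice and are sometimes necessary. For unrestricted data the exact answer is $n$. We then show that two comparisons suffice, in every dimension, in two broad settings: curved manifolds of dimension at least two under almost every Mahalanobis distance, and complete real-analytic Riemannian manifolds under geodesic distance. These results yield consistent procedures for two-sample testing and regression.
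\end{abstract}

\section{Introduction}

We study what can be learned about a distribution on a metric space from questions of the form ``is $x$ nearer to $p$ than to $q$?'' The distances themselves are hidden, and the landmarks $p$ and $q$ must come from the data. Each question defines a \emph{metric halfspace}, the set of points that answer yes. The Cram\'er--Wold theorem \cite{cw} says that a distribution on $\R^n$ is determined by its values on all halfspaces. Our problem is to decide when the halfspaces supplied by the data are enough and, when they are not, how many of them must be intersected.

To see why this matters, consider learning from human judgments of similarity. Kleindessner and von Luxburg \cite{kvl} proposed a kernel that measures how often two objects give the same answer to a comparison. Others have proposed boosting with single comparisons as the weak classifiers \cite{wang,perrot}. These methods avoid the cost of embedding the data, but they only fit linear combinations of metric halfspaces. A function orthogonal to all these halfspaces is invisible to them, however much data is collected. The natural remedies are to raise the kernel to a power or to boost deeper trees, and one would like to know which power or depth is enough.

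The same question arises in preference learning. In the ideal point model \cite{coombs}, a user at $x$ prefers the nearer of two items. If each anonymous user answers $j$ questions, we observe the mass that the population gives to intersections of $j$ halfspaces. We would like to know when this identifies the population.

\subsection{Main results}

We call the number of comparisons required the \emph{order} of the data distribution. Table~\ref{tab} lists our bounds. To our knowledge, the order was previously understood only in settings such as Euclidean space, hyperbolic space and the round sphere, with all halfspaces available.

\begin{table}[h]\centering
\caption{Bounds on the order. In the rows about manifolds, the data have a density.}\label{tab}
\smallskip
\begin{tabular}{@{}lllc@{}}\toprule
Data & Distance & Order & Thm.\\ \midrule
Arbitrary, in $\R^n$ & Euclidean & $\le n$, attained & \ref{thm:main}, \ref{thm:lower}\\
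No mass on Lipschitz hypersurfaces & Euclidean & $1$ & \ref{thm:main}\\
Compact $k$-manifold in $\R^n$ & Euclidean & $\le n-k+1$, attained & \ref{thm:main}, \ref{thm:lower}\\
Curved compact manifold, $k\ge2$ & a.e.\ Mahalanobis & $\le 2$ & \ref{thm:typical}\\
Real-analytic Riemannian manifold & geodesic & $\le 2$, attained & \ref{thm:geo}\\
Smooth Riemannian manifold & geodesic & $\le 3$ & \ref{thm:geo}\\
Compact subset of $\ell^2$ & Hilbert & can be $\infty$ & \ref{thm:lower}\\ \bottomrule
\end{tabular}
\end{table}

The central result is the sharp bound $n-k+1$. It shows that the worst case is governed by the codimension of the data, so a small intrinsic dimension can make matters worse. Our other main results show that this worst case is fragile. For a curved manifold it disappears after a random linear change of coordinates, and it never occurs when distances are measured along the manifold.

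\subsection{Related work}

The kernel of \cite{kvl} was supported there by geometric intuition and experiments. The guarantees for boosting in \cite{wang,perrot} are conditional on the comparisons having an edge or attaining a margin. Haghiri, Garreau and von Luxburg \cite{haghiri} proved consistency of an idealized comparison tree for densities on a cube, but its depth grows with the sample size. For axis-parallel splits, the role of tree size in the consistency of ensembles was identified by Breiman \cite{breiman}.

On the side of kernels, the closest work is that of Mania et al.\ \cite{mania}. They show that, on the set of all rankings of finitely many items, the Kendall kernel is not characteristic while the Mallows kernel is, and they study the polynomial kernels in between. Our rankings come from a metric, and we ask how its geometry determines the degree. Parity obstructions like those in our lower bounds also occur for mixtures of rankings \cite{maowu}.

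In preference learning, Tatli, Chen and Vinayak \cite{tatli} consider finitely many items and one question per user. They find that the masses of the resulting cells are identifiable on the line but not in higher dimensions. For linear utilities, it is known that ternary choices \cite{chidambaram} or two comparisons per user \cite{ge} remove an ambiguity left by single comparisons. This corresponds to the round sphere, where hemispheres are classically known to miss the even part of a measure \cite{rubin}. Theorem~\ref{thm:geo} extends the two-comparison phenomenon to manifolds without any symmetry.

Finally, metric halfspaces underlie the depth function of Dai and L\'opez-Pintado \cite{dai}, and Lyons \cite{lyons} showed that they determine measures on hyperbolic space. Two of our tools come from other fields. The degree reduction in Lemma~\ref{lem:vg} is due to Varchenko and Gelfand \cite{vg}. Lemma~\ref{lem:smooth} follows the standard practice of treating a Radon transform through an elliptic operator \cite{gs}, and the operator we use is a curved version of the spatial distribution function of \cite{kolt}.

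\section{A comparison model}\label{sec:model}

Let $\mu$ be a Borel probability measure, with support $S$, on a complete separable metric space with distance $\rho$. For $p,q\in S$ define the comparison
\[
h_{p,q}(x):=\mathbf 1\{\rho(x,p)<\rho(x,q)\}.
\]
Let $\cP_j$ be the linear span of all products of at most $j$ comparisons, including the constant $1$. Equivalently, $\cP_j$ is spanned by the decision trees of depth $j$ whose nodes are comparisons. For $f\in L^1(\mu)$, write $f\perp\cP_j$ if $\int fQ\dd\mu=0$ for all $Q\in\cP_j$. We define
\[
\ord(\mu):=\inf\{j\ge1:\ f\in L^1(\mu)\text{ and }f\perp\cP_j\text{ imply }f=0\}.
\]
We will often use that $f\perp\cP_{i+j}$ and $Q\in\cP_i$ imply $Qf\perp\cP_j$.

Now draw $p_1,q_1,\dots,p_j,q_j$ independently from $\mu$, and let $A(x):=(h_{p_i,q_i}(x))_{i\le j}$. Set
\[
K_j(x,y):=\mathbb P[A(x)=A(y)]=K_1(x,y)^j .
\]
Call $\mu$ \emph{tie-free} if the bisector $\{x:\rho(x,p)=\rho(x,q)\}$ is $\mu$-null for all distinct $p,q\in S$. In that case $K_1$ is, up to an affine normalization, the population version of the Kendall tau kernel $k_1$ of \cite{kvl}. Our bounds on the order do not assume that $\mu$ is tie-free. The assumption only serves to pass to random landmarks.

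\begin{proposition}\label{prop:equiv}
For tie-free $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\ord(\mu)\le j$.
\item[(b)] Two distributions $P,P'\ll\mu$ are equal whenever every $j$ comparisons have the same joint law under both.
\item[(c)] $K_j$ is characteristic: $\iint K_j\dd(P-P')\dd(P-P')>0$ for all distinct $P,P'\ll\mu$.
\end{enumerate}
When they hold, $\cP_j$ and the reproducing kernel Hilbert space of $K_j$ are both dense in $L^2(\mu)$.
\end{proposition}

\begin{proof}
For $f\in L^1(\mu)$,
\begin{equation}\label{eq:form}
\iint K_j(x,y)f(x)f(y)\dd\mu(x)\dd\mu(y)=\E\sum_{a\in\{0,1\}^j}\Big(\int_{\{A=a\}}f\dd\mu\Big)^2 .
\end{equation}
This vanishes if $f\perp\cP_j$. Conversely, if it vanishes, then for each $l\le j$ the integral $\int f\prod_{i\le l}h_{p_i,q_i}\dd\mu$ is zero for almost all landmarks, and hence on a dense subset of $S^{2l}$. By dominated convergence the integral is continuous wherever $p_i\ne q_i$ for all $i$. Elsewhere it is zero because $h_{p,p}=0$. So \eqref{eq:form} vanishes exactly when $f\perp\cP_j$.

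Every $f$ with zero integral is a multiple of a difference of two probability densities, which gives the equivalences. An $f\in L^2(\mu)$ orthogonal to $\cP_j$, or to every $K_j(x,\cdot)$, makes \eqref{eq:form} vanish. This gives the last claim.
\end{proof}

\section{Guarantees for Euclidean distance}\label{sec:euclid}

In this section $\rho$ is the Euclidean distance on $\R^n$, so that bisectors are hyperplanes. A \emph{Lipschitz hypersurface} is a rotated graph of a Lipschitz function of $n-1$ variables.

\begin{theorem}\label{thm:main}
Let $\mu$ be a Borel probability measure on $\R^n$.
\begin{enumerate}
\item[(i)] We always have $\ord(\mu)\le n$.
\item[(ii)] If every Lipschitz hypersurface is $\mu$-null, then $\ord(\mu)=1$.
\item[(iii)] Suppose that the support of $\mu$ is a compact $C^\infty$ submanifold $M$ of dimension $k\ge1$, possibly disconnected or with boundary, and that $\mu$ has a density with respect to volume on $M$. Then
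\[
\ord(\mu)\le n-k+1 .
\]
\end{enumerate}
\end{theorem}

Part (i) follows quickly from the lemma of Varchenko and Gelfand. Part (ii) shows that the original triplet kernel is characteristic for every density on $\R^n$, whatever the shape of its support. Most of the work lies in part (iii), which Theorem~\ref{thm:lower} shows to be optimal for all $k$ and $n$.

The bound in (iii) can be understood as follows. Comparisons between landmarks near $p$ resolve the tangent directions at $p$, but they confuse $p$ with the other points of $M$ in its normal space. That space has dimension $n-k$, so $n-k$ further comparisons remove these points. This only proves that an invisible function is smooth. To prove that it vanishes, we use a comparison to create a jump. We show that this is possible unless $M$ is locally a plane or a sphere, and we treat those cases by an exact argument.

For the next three lemmas let $M$ be as in (iii), with $2\le k\le n-1$, and put $c:=n-k$. We absorb the density of $\mu$ into the function, so that $g\perp\cP_j$ means $\int_M gQ\dd\vol=0$ for all $Q\in\cP_j$. For an interior point $y\in M$, let $T_y$ be the tangent space and $\Pi_y$ the orthogonal projection onto it. Define
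\[
N_y:=y+T_y^\perp,\qquad C_y:=(M\cap N_y)\setminus\{y\}.
\]
The set $C_y$ is compact, since $y$ is isolated in $M\cap N_y$.

For a unit vector $u\in T_y$, call $L(y,u):=\{x:\ip{u}{x-y}=0\}$ a \emph{normal hyperplane} at $y$. If $q\to y$ in $M$ with $(q-y)/\|q-y\|\to u$, then the bisector of $q$ and $y$ tends to $L(y,u)$, and $2h_{q,y}(x)-1\to\sign\ip{u}{x-y}$ off $L(y,u)$. Hence, if $g\perp\cP_1$ and $g=0$ almost everywhere on $M\cap L(y,u)$, then
\begin{equation}\label{eq:tangent}
\int_M \sign\ip{u}{x-y}\,g(x)\dd\vol(x)=0 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $p$ be an interior point of $M$. If $g\in L^1(M)$ vanishes in a neighborhood of $C_p$ and $g\perp\cP_1$, then $g$ agrees almost everywhere with a smooth function near $p$.
\end{lemma}

\begin{proof}
For $x,y\in M$ near $p$ we have $\|\Pi_y(x-y)\|\ge\frac12\|x-y\|$. The rest of the support of $g$ is a compact set disjoint from $N_p$. Thus, for $y$ near $p$, the support of $g$ meets $N_y$ at most in $y$. By Fubini's theorem, \eqref{eq:tangent} then applies for almost every unit $u\in T_y$. Multiplying it by $u$ and averaging over $u$ gives
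\begin{equation}\label{eq:riesz}
\int_M V(y,x)g(x)\dd\vol(x)=0,\qquad V(y,x):=\frac{\Pi_y(x-y)}{\|\Pi_y(x-y)\|}.
\end{equation}
Let $\chi$ be a smooth cutoff, supported in a small chart and equal to $1$ near $p$. The contribution of $(1-\chi)g$ to \eqref{eq:riesz} is smooth in $y$ near $p$. Therefore so is the vector field $\mathcal V(\chi g)$, where $\mathcal V$ is the operator with kernel $V$.

We use two standard facts \cite[Ch.~7, Secs.~2--4]{taylor}. First, let $a(b,r,\omega)$ be smooth and compactly supported on $\R^k\times[0,\infty)\times\Sph^{k-1}$. Then $g\mapsto\int a(b,\|z\|,z/\|z\|)\,g(b-z)\dd z$ is a classical pseudodifferential operator of order $-k$. Its principal symbol is the Fourier transform, away from the origin, of $z\mapsto a(b,0,z/\|z\|)$. Second, suppose that a scalar classical operator has nonvanishing principal symbol over an open set. Then a compactly supported distribution whose image is smooth on that set is itself smooth there.

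In a chart $\varphi$, with $y=\varphi(b)$, we have $\Pi_y(\varphi(b-r\omega)-y)=rW(b,r,\omega)$. Here $W$ is smooth and $W(b,0,\omega)=-D\varphi(b)\omega\ne0$. So the first fact applies to $\mathcal V$ near $p$. Its leading kernel on $T_y$ is $-z/\|z\|=-\nabla\|z\|$, whose Fourier transform is a nonzero multiple of $\xi/\|\xi\|^{k+1}$. The principal symbol of $\operatorname{div}\mathcal V$ is therefore a nonzero multiple of $\|\xi\|^{1-k}$. By the second fact, $\chi g$ is smooth near $p$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $E,E'\subset M$ be disjoint compact sets. Some function of finitely many comparisons, all with landmarks in $E\cup E'$, equals $1$ near $E$ and $0$ near $E'$.
\end{lemma}

\begin{proof}
A constant works if either set is empty. Otherwise let $\delta$ be their distance, and take finite $\delta/4$-nets $F\subset E$ and $F'\subset E'$. Use the indicator of $\{x:\min_{a\in F}\|x-a\|<\min_{a\in F'}\|x-a\|\}$.
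\end{proof}

Let $Q_p$ be the function that Lemma~\ref{lem:cutoff} gives for $E=\{p\}$ and $E'=C_p$. Its landmarks lie in the $c$-dimensional affine space $N_p$, so $Q_p\in\cP_c$ by Lemma~\ref{lem:vg}.

\begin{lemma}\label{lem:rigid}
Let $g\in L^1(M)$ and $g\perp\cP_{c+1}$. Then $g$ has a version that is smooth on the interior of $M$. Let $\Omega$ be the set of interior points where this version is nonzero. For every $x\in\Omega$ and every normal hyperplane $L(y,u)$ through $x$,
\begin{equation}\label{eq:dichotomy}
u\in T_x\cup T_x^\perp .
\end{equation}
\end{lemma}

\begin{proof}
Smoothness follows by applying Lemma~\ref{lem:smooth} to $Q_pg$ at each interior point $p$.

We first prove the analogue of \eqref{eq:dichotomy} for bisectors. Suppose that the bisector $L$ of $a,b\in M$ passes through $p\in\Omega$ and that $a-b\notin T_p\cup T_p^\perp$. Since $a-b\notin T_p$, the affine space $L\cap N_p$ has dimension $c-1$. Lemmas~\ref{lem:cutoff} and~\ref{lem:vg} give $R\in\cP_{c-1}$, with landmarks in $L\cap N_p$, that equals $1$ near $p$ and $0$ on an open neighborhood $U$ of $C_p\cap L$.

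The compact set $C_p\setminus U$ misses $L$. It therefore splits into compact sets $E_1$ and $E_0$, near which $h_{a,b}$ equals $1$ and $0$ respectively. Lemma~\ref{lem:cutoff} gives $B$, with landmarks in $N_p$, that equals $1$ near $E_1$ and $0$ near $E_0\cup\{p\}$. Set
\[
Q:=h_{a,b}R-BR .
\]
The first term lies in $\cP_c$ because $R\in\cP_{c-1}$. The second lies in $\cP_c$ by Lemma~\ref{lem:vg}, because all its landmarks are in $N_p$. Moreover, $Q=0$ near $C_p$ and $Q=h_{a,b}$ near $p$. By Lemma~\ref{lem:smooth} applied to $Qg$, the function $h_{a,b}g$ has a smooth version near $p$. This is impossible, since $g(p)\ne0$ and $L$ crosses $M$ transversally at $p$.

Now let $L(y,u)$ pass through $x\in\Omega$, with $u\notin T_x^\perp$. It is a limit of bisectors with unit normals $u_i\to u$. By transversality these meet $\Omega$ at points $x_i\to x$, and $u_i\notin T_{x_i}^\perp$ for large $i$. Hence $u_i\in T_{x_i}$, and in the limit $u\in T_x$.
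\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), Lemma~\ref{lem:vg} gives $\cP_j=\cP_n$ for all $j\ge n$, and Lemma~\ref{lem:all} applies.

For (ii), fix $x\in S$ and a unit vector $u$. There are $p_i\ne q_i$ in $S$, both tending to $x$, with $(p_i-q_i)/\|p_i-q_i\|\to u$. Otherwise, for some $\epsilon>0$, all $p,q\in S$ within $\epsilon$ of $x$ would satisfy $|\ip{u}{p-q}|\le(1-\epsilon)\|p-q\|$. This set of positive measure would then lie in a Lipschitz graph over $u^\perp$.

Let $f\perp\cP_1$ and $F(t):=\int_{\{\ip{u}{z}>t\}}f(z)\dd\mu(z)$. Hyperplanes are null, so $F$ is continuous and $F(\ip{u}{x})=\lim_i\int fh_{p_i,q_i}\dd\mu=0$. Thus $F$ vanishes on the closure of $\{\ip{u}{x}:x\in S\}$. It is constant on each complementary interval, so $F\equiv0$. The Cram\'er--Wold theorem gives $f=0$.

In (iii), the cases $k=1$ and $k=n$ follow from (i) and (ii). Let $2\le k\le n-1$, let $g\perp\cP_{c+1}$, and suppose that the set $\Omega$ of Lemma~\ref{lem:rigid} is nonempty. We reach a contradiction in three steps.

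\paragraph{Step 1: $\Omega$ is locally a plane or a sphere.}
Let $x\in\Omega$, let $u,v\in T_x$ be orthonormal, and let $y(t)$ be a curve in $M$ with $y(0)=x$ and $y'(0)=v$. As $t\to0$, the subspace $T_{y(t)}\cap(x-y(t))^\perp$ tends to $T_x\cap v^\perp$. It therefore contains unit vectors $u_t\to u$. By \eqref{eq:dichotomy}, $u_t\in T_x$ for small $t$. Hence, for every $\zeta\in T_x^\perp$,
\[
0=\frac{\ip{u_t}{\zeta}}{t}=\Big\langle u_t,\frac{(\Pi_{y(t)}-\Pi_x)\zeta}{t}\Big\rangle\longrightarrow\ip{\II_x(u,v)}{\zeta},
\]
where $\II$ is the second fundamental form. So $\II_x$ vanishes on orthogonal pairs, which means that $\Omega$ is totally umbilical. A connected totally umbilical submanifold of $\R^n$ of dimension $k\ge2$ is an open subset of a $k$-plane or of a round $k$-sphere \cite[Ch.~1]{dajczer}.

\paragraph{Step 2: one component constrains the others.}
Fix a component $\Omega_0$ of $\Omega$ and define an affine map $\Phi:\R^n\to\R^{k+1}$ as follows. If $\Omega_0$ is flat with tangent space $T$, let $\Phi(x):=(\Pi_Tx,1)$. If $\Omega_0$ lies in a sphere with center $o$ that spans $o+W$, let $\Phi(x):=\Pi_W(x-o)$. Off the set $\Phi^{-1}(0)$, define
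\[
\Psi(x):=\Phi(x)/\|\Phi(x)\|\in\Sph^k,\qquad \Theta_x:=D^*\big(\Phi(x)^\perp\big),
\]
where $D$ is the linear part of $\Phi$.

In both cases $D^*$ is injective on $\Phi(x)^\perp$. Thus $\Theta_x$ has dimension $k$, and it consists of the normals to those hyperplanes $L_w:=\{z:\ip{w}{\Phi(z)}=0\}$ that pass through $x$. The kernel of the differential of $\Psi$ at $x$ is $\Theta_x^\perp$. For $y\in\Omega_0$ we have
\begin{equation}\label{eq:fiber}
\Theta_y=T_y,\qquad N_y=\{x:\Phi(x)\in\R\,\Phi(y)\}.
\end{equation}

Let $x\in\Omega$ with $\Phi(x)\ne0$, and consider the nonzero $w\in\Phi(x)^\perp$ for which $L_w$ meets $\Omega_0$. They form an open set because $\Psi(\Omega_0)$ is open, and this set is nonempty because $k+1\ge3$. By \eqref{eq:fiber}, each such $L_w$ is a normal hyperplane. So by \eqref{eq:dichotomy}, a nonempty open subset of $\Theta_x$ lies in $T_x\cup T_x^\perp$. Therefore either $\Theta_x=T_x$ or $\Theta_x\perp T_x$.

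These conditions are closed and mutually exclusive, so they divide $\Omega\setminus\Phi^{-1}(0)$ into open sets $\Omega_1\supset\Omega_0$ and $\Omega_2$. The map $\Psi$ is a local diffeomorphism on $\Omega_1$, and it is locally constant on $\Omega_2$.

\paragraph{Step 3: reduction to hemispheres.}
Fix $p\in\Omega_0$ and put $g':=Q_pg$, so that $g'\perp\cP_1$. The compact support of $g'$ meets $N_p$ only at $p$. By \eqref{eq:fiber} it avoids $\Phi^{-1}(0)$. For $i=1,2$, let $\lambda_i$ be the image under $\Psi$ of the measure $g'\dd\vol$ restricted to $\Omega_i$. Then $\lambda_1$ is absolutely continuous and is carried by the open set $O:=\Psi(\Omega_1)$. The measure $\lambda_2$ is carried by the countable set $E:=\Psi(\Omega_2)$.

If $w^\perp$ meets $O$ and misses $E$, then $L_w$ is a normal hyperplane on which $g'$ has no mass. So \eqref{eq:tangent} gives $\int\sign\ip{w}{z}\dd(\lambda_1+\lambda_2)(z)=0$. By Lemma~\ref{lem:hemi}, $\lambda_1$ is even.

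On the other hand, let $U$ be a small neighborhood of $\Psi(p)$. By \eqref{eq:fiber} and compactness, the points of the support of $g'$ that $\Psi$ maps into $U\cup(-U)$ all lie near $p$. There $g'=g$ has constant sign and $\Psi$ is close to $\Psi(p)$. Hence $\lambda_1(U)\ne0=\lambda_1(-U)$, a contradiction.
\end{proof}

None of the three bounds can be improved.

\begin{theorem}\label{thm:lower}
The uniform distribution on each of the following sets is tie-free and has the stated order:
\begin{enumerate}
\item[(i)] $\Sph^k\times\prod_{i=1}^{n-k-1}\{\pm2^i\}\subset\R^n$, for $1\le k\le n-1$, has order $n-k+1$;
\item[(ii)] $\prod_{i=1}^{n}\{\pm2^i\}\subset\R^n$ has order $n$;
\item[(iii)] the compact set $\prod_{i\ge1}\{\pm2^{-i}\}\subset\ell^2$ has infinite order.
\end{enumerate}
In each case, for every $j$ below the order, some $\{\pm1\}$-valued function is orthogonal to $\cP_j$.
\end{theorem}

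\begin{proof}
Each set lies on a sphere about the origin, so $h_{p,q}(x)=\mathbf 1\{\ip{x}{p-q}>0\}$. In (i), write $x=(x_0,x_1,\dots,x_{c-1})$ with $x_0\in\Sph^k$ and $c=n-k$. Then
\[
\ip{x}{p-q}=\ip{x_0}{p_0-q_0}+\sum_{i\ge1}x_i(p_i-q_i).
\]
The first term is at most $2$ in absolute value, and term $i$ is $0$ or $\pm2\cdot4^i$. The largest $i\ge1$ with $p_i\ne q_i$ therefore decides the sign. So for $p\ne q$, the comparison is either a function of one $x_i$ with $i\ge1$, or the indicator of a hemisphere in $x_0$. In particular ties are null.

Let $\psi(x_0)$ be the sign of the product of the first two coordinates of $x_0$. It is even and has mean zero, so its integral over every hemisphere is zero. Put $f(x):=\psi(x_0)\prod_{i\ge1}\sign x_i$. A product of at most $c$ comparisons either ignores some $x_i$ with $i\ge1$, or contains at most one hemisphere. In both cases it is orthogonal to $f$. The order is thus at least $c+1$, and Theorem~\ref{thm:main} gives equality.

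In (ii) and (iii), the same domination shows that each comparison depends on a single coordinate. The product of the signs of any $j+1$ coordinates is then orthogonal to $\cP_j$. Theorem~\ref{thm:main} gives equality in (ii).
\end{proof}

Taking $k=n-1$ recovers the classical example of the sphere. It shows that the hypothesis of Theorem~\ref{thm:main}(ii) cannot be relaxed to allow even one smooth hypersurface.

\section{When two comparisons suffice}\label{sec:two}

The bound $n-k+1$ is large for data of low intrinsic dimension. We now give two settings in which the order is bounded independently of both $k$ and $n$.

\subsection{Typical Mahalanobis distances}

For a positive definite form $G$ on $\R^n$, let $\rho_G(x,y)^2:=G(x-y,x-y)$.

\begin{theorem}\label{thm:typical}
Let $M$ be a manifold as in Theorem~\ref{thm:main}(iii), with $k\ge2$, whose second fundamental form is nonzero almost everywhere. For Lebesgue-almost every $G$, every distribution with support $M$ and a density on $M$ has order at most $2$ under $\rho_G$.
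\end{theorem}

The curvature condition holds for every compact real-analytic submanifold without boundary. In particular it holds for the examples of Theorem~\ref{thm:lower}(i) with $k\ge2$.

Call an interior point $p$ \emph{good} if there are nonzero orthogonal $u,v\in T_p$ such that $\ip{x-p}{\II_p(u,v)}\ne0$ for all $x\in C_p$. Points of $C_p$ stay away from $p$, locally uniformly in $p$ and in the inner product. By compactness, being good is therefore an open condition on the point and the inner product jointly.

\begin{lemma}\label{lem:good}
If $g\in L^1(M)$ and $g\perp\cP_2$, then $g=0$ at almost every good point.
\end{lemma}

\begin{proof}
Let $p$ be good. Take curves $a(t)$ and $b(t)$ in $M$ that leave $p$ with velocities $u+v$ and $u-v$. Parametrize them so that $\|a(t)-p\|=\|b(t)-p\|=t\|u+v\|$. The tangential part of $a(t)-b(t)$ is $2tv+o(t)$, and its normal part is $2t^2\II_p(u,v)+o(t^2)$. Uniformly over $x\in C_p$,
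\[
\|x-b(t)\|^2-\|x-a(t)\|^2=2\ip{x-p}{a(t)-b(t)}=4t^2\ip{x-p}{\II_p(u,v)}+o(t^2).
\]
So for a small fixed $t$, the bisector of $a(t)$ and $b(t)$ crosses $M$ transversally at $p$ and misses $C_p$.

Put $h:=h_{a(t),b(t)}$. For $s$ near $t$, the function $h-h_{a(s),b(t)}\in\cP_1$ vanishes near $C_p$. Near $p$ it equals $h$ if $s>t$, and $h-1$ if $s<t$. By Lemma~\ref{lem:smooth}, both $hg$ and $(h-1)g$ have smooth versions near $p$, and hence so does $g$. Since $h$ jumps at $p$, this version of $g$ vanishes at $p$. The good points form an open set, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Fix an interior point $p$ with $\II_p\ne0$. Viewed as a map into $\R^n/T_p$, the form $\II_p$ does not depend on $G$. Let $G_0$ be the restriction of $G$ to $T_p$. If $\II_p$ vanishes on all $G_0$-orthogonal pairs, then $G_0$ is proportional to a fixed nonzero scalar component of $\II_p$. Since $k\ge2$, such $G_0$ form a null set.

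Fix any other $G_0$, and choose $G_0$-orthogonal $u,v$ with $\II_p(u,v)\ne0$. Let $T'\supset T_p$ be the $(k+1)$-dimensional space determined by $\II_p(u,v)$. Let $\mathcal G$ be the set of positive definite extensions of $G_0$. The point $p$ is good for $G\in\mathcal G$ unless some $x\in M\setminus\{p\}$ satisfies
\begin{equation}\label{eq:bad}
G(x-p,z)=0\quad\text{for all }z\in T'.
\end{equation}
Any such $x$ has $x-p\notin T_p$. For these $x$, condition \eqref{eq:bad} consists of $k+1$ independent affine equations on $\mathcal G$. The solutions $(G,x)$ with $x$ interior thus form a manifold of dimension $\dim\mathcal G-1$, and those with $x\in\partial M$ form one of smaller dimension. Their projection to $\mathcal G$ is null.

Hence $p$ is good for almost every $G$. By Fubini's theorem, for almost every $G$, almost every $p$ is good. Now apply Lemma~\ref{lem:good} in coordinates where $G$ is the standard inner product.
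\end{proof}

\subsection{Geodesic distance}

Here $M$ is a complete connected smooth Riemannian manifold without boundary, of dimension $k\ge2$, and $\rho$ is its geodesic distance. Call $x'$ an \emph{antipode} of $x$ if
\[
\rho(x,q)+\rho(q,x')=\rho(x,x')\quad\text{for all }q\in M.
\]
Equivalently, every geodesic from $x$ is minimizing until it reaches $x'$. Let $Z$ be the closed set of points that have an antipode. If $x\in Z$, then $M$ is compact and $\exp_x$ identifies $M\setminus\{x'\}$ with an open ball. So $Z$ is empty unless $M$ is homeomorphic to a sphere.

\begin{theorem}\label{thm:geo}
Suppose that $\mu$ has a density on $M$ and that the boundary of its support $S$ is $\mu$-null. Then $\mu$ is tie-free and $\ord(\mu)\le3$. If $\mu(Z)=0$, or if the metric is real-analytic, then $\ord(\mu)\le2$.
\end{theorem}

The theorem makes no assumption on curvature. It covers Grassmannians, tori, rotation groups, and positive definite matrices with the affine-invariant metric. The round sphere shows that the bound $2$ is attained. When $\mu(Z)=0$, the proof only uses products $h_{p,q}h_{p,q'}$ with a common landmark. In that case it is enough to ask each point which of three landmarks is nearest.

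Fix $p\in M$. For a unit vector $v\in T_pM$, let $\gamma_v(t):=\exp_p(tv)$, and let $t_v\in(0,\infty]$ be the cut time. We use the standard properties of polar coordinates \cite[Ch.~III]{chavel}. Almost every $x$ is uniquely of the form $\gamma_v(t)$ with $0<t<t_v$, and we write $\theta(x):=v$. The volume element is $J(v,t)\dd t\dd v$ with $J>0$. For such $x$, the function $\rho(x,\cdot)$ is smooth at $p$ with gradient $-\theta(x)$.

For $q\ne p$, the function $t\mapsto\rho(\gamma_v(t),q)-t$ is nonincreasing and is positive at $0$. It has at most one zero in $(0,t_v)$. Indeed, if $t_1<t_2$ were zeros, a shortest path from $q$ to $\gamma_v(t_1)$, continued along $\gamma_v$ to $\gamma_v(t_2)$, would be minimizing. It would then be a smooth geodesic, which forces $q=p$. In particular, bisectors are null.

Let $\tau(v,q)$ be this zero, or $t_v$ if there is none. For $t<t_v$ we have $h_{p,q}(\gamma_v(t))=1$ exactly when $t<\tau(v,q)$. The inequalities on either side of the zero are strict, so $\tau(v,q)\in(0,\infty]$ is continuous in $q$. For $g\in L^1(M)$ and almost every $v$, define
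\[
G_v(t):=\int_0^t g(\gamma_v(s))J(v,s)\dd s,\qquad 0\le t\le t_v .
\]

\begin{lemma}\label{lem:ray}
Let $g\perp\cP_2$ and let $p$ be interior to $S$. For almost every $v$,
\begin{equation}\label{eq:ray}
G_v(\tau(v,q))=G_{-v}(\tau(-v,q))\quad\text{for all }q\in S\setminus\{p\}.
\end{equation}
Moreover, $g=0$ at almost every point near $p$ that is not in $Z$.
\end{lemma}

\begin{proof}
For a unit vector $u\in T_pM$ and $\epsilon\downarrow0$, the gradient formula gives
\begin{equation}\label{eq:limit}
h_{p,\exp_p(\epsilon u)}(x)\longrightarrow\mathbf 1\{\ip{u}{\theta(x)}<0\}\quad\text{for almost every }x .
\end{equation}
Since $gh_{p,q}\perp\cP_1$, the image of $gh_{p,q}\dd\vol$ under $\theta$ gives zero mass to every hemisphere. Its density is $v\mapsto G_v(\tau(v,q))$, which is therefore even by Lemma~\ref{lem:hemi}. Applying this to a countable dense set of $q$ and using continuity proves \eqref{eq:ray}.

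Choose $r>0$ so that the ball of radius $3r$ about $p$ lies in $S$ and the injectivity radius exceeds $3r$ on it. Fix $v$ satisfying \eqref{eq:ray}. For $0<a<r$, put $x:=\gamma_v(a)$ and
\[
\Sigma:=\{q:\rho(x,q)=a\}\setminus\{p\}.
\]
This punctured sphere is connected and lies in $S$, and $\tau(v,q)=a$ on it. By \eqref{eq:ray}, the function $G_{-v}$ equals $G_v(a)$ throughout the interval $I:=\{\tau(-v,q):q\in\Sigma\}$. There are two cases.

\paragraph{Case $I=\{b\}$ with $b<t_{-v}$.}
The point $x':=\gamma_{-v}(b)$ is then at distance $b$ from every point of the sphere $\Sigma\cup\{p\}$. We have $\rho(x,x')>a$. Otherwise $b\le2a$, and the geodesic from $x$ through $p$ to $x'$ would have length $a+b<3r$. It would be minimizing, which contradicts $\rho(x,x')\le a$.

Every path from $x$ to $x'$ thus crosses the sphere, so $\rho(x,x')=a+b$. Each radius of the sphere, followed by a shortest path to $x'$, is then a minimizing geodesic. Hence $x'$ is an antipode of $x$, and $x\in Z$.

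\paragraph{All other cases.}
Now $I$ contains a rational number or equals $\{t_{-v}\}$. So $G_v(a)$ belongs to the countable set $\{G_{-v}(t):t\in\mathbb Q\cap(0,t_{-v}]\text{ or }t=t_{-v}\}$, which does not depend on $a$.

\medskip
Thus $G_v$ takes only countably many values on $\{a\in(0,r):\gamma_v(a)\notin Z\}$. An absolutely continuous function has zero derivative almost everywhere on each of its level sets. Since $G_v'(a)=g(\gamma_v(a))J(v,a)$, integrating over $v$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
We have seen that bisectors are null. Write $f\dd\mu=g\dd\vol$, so that $g$ is carried by the interior of $S$. When $\mu(Z)=0$, Lemma~\ref{lem:ray} gives $\ord(\mu)\le2$.

Next let $g\perp\cP_3$ and let $p$ be interior to $S$. By \eqref{eq:limit}, $g\,\mathbf 1\{\ip{u}{\theta}<0\}\perp\cP_2$ for every unit $u$. Apply \eqref{eq:ray} to this function, for both $u$ and $-u$. We obtain $G_v(\tau(v,q))=0$ for almost every $v$ and all $q\in S\setminus\{p\}$. Taking $q=\gamma_v(2a)$ gives $G_v(a)=0$ for all small $a$. So $g=0$ near $p$, and $\ord(\mu)\le3$.

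It remains to treat a real-analytic metric for which $Z$ has positive volume. Let $\ell$ be the diameter of $M$. By the triangle inequality through $x$ and through $x'$, any antipodal pair has $\rho(x,x')=\ell$. Hence $\exp_x(\ell v)=\exp_x(\ell w)$ for all $x\in Z$ and all unit $v,w\in T_xM$. Both sides are analytic on the connected manifold of all triples $(x,v,w)$ with $x\in M$. They agree on a set of positive measure, so they agree everywhere. Thus $\sigma(x):=\exp_x(\ell v)$ is well defined and continuous.

A shortest geodesic from $x$ to $\sigma(x)$, once extended, visits $\sigma(x)$ at the times $\rho(x,\sigma(x))$ and $\ell$. These times either coincide or differ by at least the injectivity radius of $M$. They coincide on $Z$, so by connectedness they coincide everywhere. The cut locus of every point is therefore a single point. By the theorem of Green, Berger, Kazdan, Weinstein and Yang \cite{besse,yang}, a compact Riemannian manifold with this property is isometric to a round sphere.

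On a round sphere, every open hemisphere whose boundary meets the interior of $S$ is a metric halfspace. To see this, take a point near that part of the boundary, together with its mirror image. If $g\perp\cP_2$ and $H$ is such a hemisphere, then $g\mathbf 1_H\perp\cP_1$. By Lemma~\ref{lem:hemi}, $g\mathbf 1_H$ is even, and hence it is zero. The same holds for $-H$, so $g=0$.
\end{proof}

\section{Testing and regression guarantees}\label{sec:alg}

We now translate the bounds on the order into guarantees for two simple procedures. Both use landmarks sampled from the data, and neither computes an embedding.

\paragraph{Two-sample testing.}
To compare $P$ and $P'$, let $\mu:=(P+P')/2$ and run $N$ independent rounds. In each round draw $j$ pairs of landmarks from $\mu$, points $x_1,x_2$ from $P$, and points $y_1,y_2$ from $P'$. Record
\[
\xi:=\mathbf 1\{A(x_1)=A(x_2)\}+\mathbf 1\{A(y_1)=A(y_2)\}-\mathbf 1\{A(x_1)=A(y_2)\}-\mathbf 1\{A(y_1)=A(x_2)\}.
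\]
Reject if the average of $\xi$ exceeds $\sqrt{8\log(1/\eta)/N}$. This is a randomized form of the linear-time statistic of \cite{gretton}, in which each point answers only $j$ questions.

\paragraph{Regression.}
Let $x\sim\mu$ have a label $Y\in[-1,1]$, and let $r(x):=\E[Y\mid x]$. Draw $m$ independent sets of $j$ landmark pairs, and let $\mathcal F_m$ be the span of the indicators of the at most $2^jm$ resulting cells. Let $\widehat r$ be the least squares fit in $\mathcal F_m$ to $N$ independent labeled points, truncated to $[-1,1]$.

\begin{proposition}\label{prop:alg}
Suppose that $\mu$ is tie-free and $j\ge\ord(\mu)$.
\begin{enumerate}
\item[(a)] The test has level $\eta$. If $P\ne P'$, then $\Delta:=\E\xi>0$, and the power is at least $1-\eta$ once $N\ge32\log(1/\eta)/\Delta^2$.
\item[(b)] If $m\to\infty$ and $m\log N/N\to0$, then $\E\|\widehat r-r\|^2_{L^2(\mu)}\to0$ for every $r$.
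\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Delta=\iint K_j\dd(P-P')\dd(P-P')$ and $|\xi|\le2$. So (a) follows from Proposition~\ref{prop:equiv} and Hoeffding's inequality. For (b), condition on the landmarks. The bound for truncated least squares over a linear space \cite[Thm.~11.3]{gyorfi} gives, for a universal constant $C$,
\[
\E\|\widehat r-r\|^2\le C\,\frac{2^jm(1+\log N)}{N}+8\inf_{F\in\mathcal F_m}\|F-r\|^2 .
\]
Almost surely the sampled landmark tuples are dense in $S^{2j}$. By the continuity used in Proposition~\ref{prop:equiv}, the closure of $\bigcup_m\mathcal F_m$ contains $\cP_j$, and so it equals $L^2(\mu)$. The infimum is at most $1$ and tends to zero, so its expectation tends to zero as well.
\end{proof}

For smaller $j$ the failure can be complete. Let $f$ be one of the $\{\pm1\}$-valued functions of Theorem~\ref{thm:lower}. The distributions $(1\pm f)\mu$ are mutually singular, yet any $j$ comparisons have the same law under both, even if they are chosen adaptively. Likewise, for the noiseless labels $Y=f(x)$, no weighted sum of trees of depth $j$ has smaller squared error than the constant $0$.

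\section{Discussion}

We have determined the worst-case number of paired comparisons needed to identify a distribution on a $k$-dimensional manifold in $\R^n$, namely $n-k+1$. We have also shown that two are enough for typical Mahalanobis distances on curved manifolds and for analytic geodesic distances. In these settings, squaring the triplet kernel or boosting trees of depth two gives universal approximation. When nothing is known about the geometry, \eqref{eq:form} and Lemma~\ref{lem:all} show that the Mallows-type kernel $e^{K_1}$ is characteristic for every tie-free $\mu$.

Several questions are not settled here. Our guarantees give consistency but no rates in terms of smoothness. The manifolds of large order in Theorem~\ref{thm:lower} are disconnected, and we do not know whether connected submanifolds have bounded order. For geodesic distance, we leave a gap between $2$ and $3$ for non-analytic metrics on a sphere that have a positive volume of antipodal points. Finally, we do not know whether a single comparison suffices in Theorem~\ref{thm:typical}, or in Theorem~\ref{thm:geo} when there are no antipodes.

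\appendix
\section{Supporting lemmas}

\begin{lemma}\label{lem:all}
In the setting of Section~\ref{sec:model}, if $f\perp\cP_j$ for every $j$, then $f=0$.
\end{lemma}

\begin{proof}
Let $p_1,p_2,\dots$ be dense in $S$. Let $\nu_m(x)$ be the nearest of $p_1,\dots,p_m$ to $x$, with ties broken by index. For bounded continuous $\phi$, the function $\phi\circ\nu_m$ depends on finitely many comparisons, so it is orthogonal to $f$. Since $\nu_m(x)\to x$ on $S$, we get $\int f\phi\dd\mu=0$ for all such $\phi$.
\end{proof}

The next lemma is due to Varchenko and Gelfand \cite{vg}. We give a proof that also covers points lying on the hyperplanes.

\begin{lemma}\label{lem:vg}
Under Euclidean distance, if the vectors $p_i-q_i$, $i\le m$, span a space of dimension at most $r$, then every function of $h_{p_1,q_1},\dots,h_{p_m,q_m}$ belongs to $\cP_r$.
\end{lemma}

\begin{proof}
Write $h_i=\mathbf 1\{\ell_i>0\}$, where $\ell_i(x):=\|x-q_i\|^2-\|x-p_i\|^2$ is affine with gradient $2(p_i-q_i)$. Any $r+1$ of these functions satisfy a relation $\sum_i\alpha_i\ell_i\equiv\beta$ with $\alpha\ne0$. After changing the overall sign, we may assume either that $\beta<0$, or that $\beta=0$ and some $\alpha_i>0$. Then no point has $\ell_i>0$ exactly for those $i$ with $\alpha_i>0$. That is,
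\[
\prod_{\alpha_i>0}h_i\prod_{\alpha_i\le0}(1-h_i)\equiv0 .
\]
This expresses the product of the $r+1$ comparisons through products of fewer. Every function of the $h_i$ is a multilinear polynomial in them, and repeated substitution lowers its degree to $r$.
\end{proof}

The last lemma is a local form of the classical theorem on the hemispherical transform \cite{rubin}.

\begin{lemma}\label{lem:hemi}
Let $\lambda_1,\lambda_2$ be finite signed measures on $\Sph^d$, $d\ge1$. Suppose that $\lambda_1$ is absolutely continuous and is carried by an open set $O$, and that $\lambda_2$ is carried by a countable set $E$. Put $F_i(w):=\int\sign\ip{w}{z}\dd\lambda_i(z)$. If $F_1(w)+F_2(w)=0$ whenever $w^\perp$ meets $O$ and misses $E$, then $\lambda_1$ is even.
\end{lemma}

\begin{proof}
Take orthonormal $e,e'$ such that $e$ is orthogonal to no point of $E$, and let $w(t):=e\cos t+e'\sin t$. Let $\alpha(z)$ be the polar angle of $(\ip{z}{e},\ip{z}{e'})$. Then
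\[
F_i(w(t))=\int\sign\cos(t-\alpha(z))\dd\lambda_i(z).
\]
The distributional derivative in $t$ is twice the difference of the images of $\lambda_i$ under $\alpha-\pi/2$ and $\alpha+\pi/2$. For $i=2$ it is purely atomic. For $i=1$ it is absolutely continuous and is carried by the open set $I:=\{t:w(t)^\perp\cap O\ne\emptyset\}$.

By hypothesis $F_1+F_2$ vanishes at $w(t)$ for all but countably many $t\in I$, so the two derivatives cancel on $I$. They are mutually singular, so the first is zero. Thus $F_1(w(t))$ is constant, and the constant is zero because $F_1$ is odd. The admissible $e$ are dense and $F_1$ is continuous, so $F_1\equiv0$.

For $w$ uniform on $\Sph^d$ we now have
\[
0=\E F_1(w)^2=\frac2\pi\iint\arcsin\ip{z}{z'}\dd\lambda_1(z)\dd\lambda_1(z')=\sum_{m\text{ odd}}\beta_m\Big\|\int z^{\otimes m}\dd\lambda_1(z)\Big\|^2 ,
\]
where the Taylor coefficients $\beta_m$ are positive and summable. Hence $\lambda_1$ annihilates every odd polynomial, and so it is even.
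\end{proof}

\end{document}
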